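\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}
\title{On the best environment for modulated reflected autoregressive processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recursion $W_{n+1}=[aW_n+X_n+dY_n]^+$, $a\in(0,1)$, where a stationary $\{0,1\}$-valued environment $\{Y_n\}$, independent of the input $\{X_n\}$, marks a fraction $\rho\in(0,1)$ of the customers as bringing $d>0$ extra units of work. We ask which environment minimizes the mean stationary workload. For $a=1$, Hajek's regular (Sturmian) sequence is optimal for every input and every $\rho$. We prove that for $a<1$ an environment that is optimal for every i.i.d.\ input exists if and only if $a\le 1/2$ and $1/\rho$ is an integer. It is then the round-robin environment, which is optimal in the increasing convex order for all stationary inputs. For every $a\in(0,1)$ and $q\ge2$, any periodic environment whose marked customers are $q$ or $q+1$ apart is the unique optimum for some Markov-dependent input. Finally, for an i.i.d.\ input with a log-Lipschitz density and an exponential moment, the regular sequence remains optimal at all frequencies when $d$ is small enough.
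\end{abstract}
\vspace{2mm}

\noindent\textbf{Keywords}: Workload; Reflected autoregressive process; Markov-modulation; Sturmian sequence; Multimodularity

\section{Introduction}
The recursion $W_{n+1}=[aW_n+S_n-A_{n+1}]^+$, $a\in(0,1)$, gives the workload in a single-server queue in which each arrival removes a fraction $1-a$ of the work it finds. It was analysed for i.i.d.\ service times $S_n$ and interarrival times $A_n$ in \cite{bmr}, and extended in \cite{blmp,df}. Dimitriou \cite{dim} let both sequences be governed by a finite Markov chain and obtained the transform of the stationary workload; see \cite{da,dim2} for later work in this direction. The numerical examples in \cite[Section 7]{dim} compare two background chains with the same stationary distribution, one alternating and one i.i.d., and their mean workloads differ. This suggests a question that does not seem to have been asked: \textit{among all environments with given state frequencies, is there a best one?}

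We study it in the simplest setting. There are two types of customers, and a customer of type 1 brings a fixed amount $d>0$ of extra work. Thus $S_n=B_n+dY_n$ with $Y_n\in\{0,1\}$, and writing $X_n=B_n-A_{n+1}$,
\begin{equation}
W_{n+1}=[aW_n+X_n+dY_n]^+ .\label{rec}
\end{equation}
The frequency $\rho=P(Y_n=1)$ is prescribed, and the dependence structure of $\{Y_n\}$ is free.

For a stable queue with $a=1$ the answer is classical. Hajek \cite{hajek} proved that the evenly spread sequence $\lfloor (n+1)\rho+u\rfloor-\lfloor n\rho+u\rfloor$ minimizes the average of any multimodular function. The workload is multimodular along every path of the input, so this sequence is optimal for all inputs and all $\rho$; see the monograph of Altman, Gaujal and Hordijk \cite{agh}. The known results on contracting recursions point in the same direction. Jenkinson \cite{jenk} showed that the same sequence minimizes $\sum_i2^{-i}Y_i$ in the convex order, which is \eqref{rec} with $a=1/2$ and zero input. Dance and Silander \cite{ds} found it in the optimal control of the deterministic variance recursion of a Kalman filter, and \cite{sid} surveys further examples. None of these results covers a recursion with both contraction and reflection. Note that without reflection, the mean of \eqref{rec} depends on the environment only through $\rho$.

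\subsection{Our contribution}
We show that contraction and reflection together change the answer. Throughout, $a,\rho\in(0,1)$, and the input $\{X_n\}$ and the environment $\{Y_n\}$ are stationary and independent of each other.
\begin{enumerate}
\item If $a\le1/2$ and $\rho=1/q$ for an integer $q$, then making every $q$th customer of type 1 minimizes the workload in the increasing convex order, for every input (Theorem \ref{thrr}).
\item For every other pair $(a,\rho)$, no environment minimizes the mean workload for all i.i.d.\ inputs (Theorem \ref{thmain}). In particular, for $1/2<a<1$ Hajek's conclusion fails at every frequency, however close $a$ is to 1. It fails already for constant interarrival times and two-valued $B_n$.
\item For every $a$ and every $q\ge2$, \textit{any} periodic environment in which consecutive type 1 customers are $q$ or $q+1$ apart is the unique optimum for some input driven by a finite Markov chain (Theorem \ref{thuniv}). The short and long gaps may be arranged arbitrarily.
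\item For every $a$, and every i.i.d.\ input with a log-Lipschitz density and an exponential moment, Hajek's sequence minimizes the mean workload at all frequencies if $d$ is small enough (Theorem \ref{thweak}). This covers exponential interarrival times with phase-type $B_n$. The function that we prove to be multimodular is the expected workload summed over time.
\end{enumerate}

\subsection{Structure of the paper}
Section \ref{basic} fixes the notation. Section \ref{rr} treats the case $a\le1/2$, $\rho=1/q$, and Section \ref{other} all other cases. Markov-dependent inputs are studied in Section \ref{markov}, and weak modulation in Section \ref{weak}. Section \ref{num} gives two exact examples, and Section \ref{con} lists what remains open.

\section{Basic model and preliminary results}\label{basic}
An \textit{input} is a stationary real sequence $\{X_n\}_{n\in\mathbb Z}$ with $E|X_0|<\infty$. An \textit{environment} of frequency $\rho$ is a stationary $\{0,1\}$-valued sequence $Y$ with mean $\rho$, independent of the input. Environments with the same law are identified. Let $W(Y)$ be the stationary solution of \eqref{rec} at time 0. We call $Y$ \textit{optimal} for an input if it minimizes $EW(Y)$ among the environments of its frequency, and \textit{best} if it is optimal for every i.i.d.\ input. By rescaling the input we take $d=1$, except in Section \ref{weak}.

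Words are written with the most recent letter first: $y=y_0y_1\cdots$, where $y_i=Y_{-1-i}$. Let $\sigma y=y_1y_2\cdots$ and $\ell_k(y)=\sum_{i<k}a^iy_i$. If the system is empty at time $-m$, its workload at time 0 is
\begin{equation}
F(y)=\max_{0\le k\le m}\{b_k+\ell_k(y)\},\qquad b_0=0,\label{max}
\end{equation}
where $b_k=\sum_{i<k}a^iX_{-1-i}$. As $m\to\infty$ this increases to $W(Y)$, which is integrable. For a function $F$ of words, we write $EF(Y)$ for its mean under the environment $Y$.

A \textit{gap} is the distance between two consecutive ones. A \textit{periodic} environment is a uniformly random shift of a periodic word. The law of an $m$-block, i.e., of $m$ consecutive letters, is a circulation on the de Bruijn graph. It is therefore a convex combination of the laws given by the simple cycles of that graph, which come from periodic environments. In particular, the $m$-block laws of the environments of frequency $\rho$ form a polytope.

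The \textit{regular} environment is
\begin{displaymath}
Y^\rho_n=\lfloor (n+1)\rho+U\rfloor-\lfloor n\rho+U\rfloor,\qquad U\text{ uniform on }[0,1).
\end{displaymath}
For $\rho=1/q$ it is the \textit{round-robin} environment. The numbers of ones in two blocks of $Y^\rho$ of equal length differ by at most one. Its gaps are $\lfloor1/\rho\rfloor$ or $\lceil1/\rho\rceil$, and the same holds for the distances between consecutive zeros, with $1-\rho$ in place of $\rho$.

For $q\ge2$, let $\Sigma_q$ be the set of two-sided words with no factor $0^{q+1}$ and no gap smaller than $q$. For an environment of frequency $\rho$ on $\Sigma_q$, the $(q+1)$-block $10^{q-1}1$ has probability $(q+1)\rho-1$, and every other $(q+1)$-block contains exactly one 1. This determines the $(q+1)$-block law. Hence, for $1/(q+1)\le\rho\le1/q$,
\begin{equation}
Y\in\Sigma_q\ \text{a.s.}\iff Y\text{ and }Y^\rho\text{ have the same $(q+1)$-block law}.\label{twogap}
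\end{equation}

Our basic test functions are $G_{m,t}(y)=[\ell_m(y)-t]^+$. For $m\ge2$ let $\mathcal T_m=\{\ell_m(1w0):w\in\{0,1\}^{m-2}\}$.
\begin{lemma}\label{first}
Let $m\ge2$, and suppose that $Y$ and $Y^\rho$ have the same $(m-1)$-block law. Then $EG_{m,t}(Y)\ge EG_{m,t}(Y^\rho)$ for all $t$. If equality holds for all $t\in\mathcal T_m$, they have the same $m$-block law.
\end{lemma}
\begin{proof}
Fix $w\in\{0,1\}^{m-2}$. The probabilities of the four blocks $iwj$, $i,j\in\{0,1\}$, form a $2\times2$ table whose margins are the same under $Y$ and $Y^\rho$. So the first table minus the second equals some $c_w$ at $0w0$ and $1w1$, and $-c_w$ at $0w1$ and $1w0$. One of $0w0$, $1w1$ does not occur in $Y^\rho$, so $c_w\ge0$. Now
\begin{displaymath}
EG_{m,t}(Y)-EG_{m,t}(Y^\rho)=\sum_wc_w\big(G_{m,t}(1w1)+G_{m,t}(0w0)-G_{m,t}(1w0)-G_{m,t}(0w1)\big).
\end{displaymath}
The coefficient of $c_w$ is nonnegative by convexity, and equals $a^{m-1}$ when $t=\ell_m(1w0)$.
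\end{proof}

\section{The case where $a\le1/2$ and $\rho=1/q$}\label{rr}
\begin{theorem}\label{thrr}
Let $0<a\le1/2$ and let $q\ge2$ be an integer. For every input, every environment $Y$ of frequency $1/q$, and every nondecreasing convex function $h$,
\begin{displaymath}
Eh(W(Y^{1/q}))\le Eh(W(Y)).
\end{displaymath}
\end{theorem}

The restriction $a\le1/2$ has two consequences. First, each $\ell_k$, and hence each function \eqref{max}, is nondecreasing in the lexicographic order. Second, the sequence $c_k(p)=a^p1_{\{p<k\}}$, $p\ge0$, is convex, so that \eqref{max} is convex in the positions of the ones. When no gap is short, this allows us to apply Jensen's inequality, as in the classical proofs that determinism minimizes delay; see \cite{folk}. The main work is to show that short gaps can be deleted.

\subsection{Reduction to an inequality for short gaps}
Let $z^*=(0^{q-1}1)^\infty$ and $x_i=0^i1z^*$, $i\ge0$. Under $Y^{1/q}$, the word $y$ is uniform on $\{x_0,\ldots,x_{q-1}\}$. If $F$ has the form \eqref{max}, so does $[F-t]^+$ for $t\ge0$. By conditioning on the input and letting $m\to\infty$, it suffices to prove that, for arbitrary reals $b_1,\ldots,b_m$,
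\begin{equation}
EF(Y)\ge\Phi^*/q,\qquad\text{where }\Phi^*:=\sum_{i<q}F(x_i).\label{goal}
\end{equation}

We use induction on $m$, the case $m=0$ being trivial. We can write $F(y)=[b_1+y_0+aF'(\sigma y)]^+$, where $F'$ has the form \eqref{max} with $m-1$ in place of $m$. Suppose that $F(x_i)>0$ for all $i<q$. Dropping the positive part then leaves the right-hand side of \eqref{goal} unchanged and does not increase the left-hand side. So \eqref{goal} follows from the induction hypothesis.

Otherwise $j:=\min\{i:F(x_i)=0\}\le q-1$. By monotonicity, $F(x_i)=0$ for all $i\ge j$, and $F(0^\infty)=0$, i.e., all $b_k\le0$. We may assume that $j\ge1$. With $\max\emptyset=-\infty$, put
\begin{displaymath}
M_i(z)=\max_{k>i}\{b_k+\ell_k(0^{i+1}z)\},\qquad \mu_i=M_i(z^*).
\end{displaymath}
Then $F(0^{i+1}z)=[M_i(z)]^+$ and $F(0^i1z)=[a^i+M_i(z)]^+$, so that
\begin{equation}
D_i(z):=F(0^i1z)-F(0^{i+1}z)=\min\{a^i,[a^i+M_i(z)]^+\}\ge a^i+\min\{M_i(z),0\}.\label{D}
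\end{equation}
Thus $\Phi(z):=\sum_{i\ge0}D_i(z)$ is a finite sum of nonnegative, lexicographically nondecreasing functions. The $\mu_i$ are nonincreasing in $i$, and they are nonpositive because $0^{i+1}z^*=x_{i+q}$. Also, $\Phi^*=\sum_{i<j}(a^i+\mu_i)$.

Next we bound $M_i$ from below, for $i<j$. Let $z$ have its ones at the positions $T_1-1<T_2-1<\cdots$. Then $\ell_k(0^{i+1}z)=\sum_rc_k(i+T_r)$, and $T_r=rq$ for $z^*$. Choose $k_i>i$ attaining the maximum in $M_i(z^*)$, and let $R_i$ be the number of $r\ge1$ with $i+rq<k_i$. Then
\begin{displaymath}
\mu_i=b_{k_i}+\theta_i,\qquad \theta_i:=\sum_{r=1}^{R_i}a^{i+rq}.
\end{displaymath}
There are $\kappa_{i,r}\ge0$ such that, for all such $z$,
\begin{equation}
M_i(z)\ge\mu_i-\sum_{r=1}^{R_i}\kappa_{i,r}(T_r-rq).\label{plane}
\end{equation}
If $R_i\ne1$, keep only the term $k=k_i$ and take $\kappa_{i,r}=c_{k_i}(i+rq)-c_{k_i}(i+rq+1)$. If $R_i=1$, use $M_i(z)\ge f_i(i+T_1)$, where $f_i(p)=\max_{k>i}\{b_k+c_k(p)\}$ is convex and $f_i(i+q)=\mu_i$, and take $\kappa_{i,1}=f_i(i+q)-f_i(i+q+1)$. Set
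\begin{displaymath}
K_i=\sum_{r=1}^{R_i}r\kappa_{i,r},\qquad K=\sum_{i<j}K_i .
\end{displaymath}
The following lemma is proved in subsection \ref{short}.
\begin{lemma}\label{key}
If $z$ begins with $0^{g-1}1$ and $g<j$, then $\Phi(z)-\Phi^*\ge(q-g)K$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thrr}]
Consider a periodic word with gaps $g_n$, $n\in\mathbb Z/N\mathbb Z$. Let $z_n$ be the past seen by its $n$th one, so that $z_n=0^{g_n-1}1z_{n-1}$. By telescoping, the sum of $F$ over one period is
\begin{displaymath}
\sum_n\sum_{i<g_{n+1}}F(0^i1z_n)=\sum_n\Phi(z_n).
\end{displaymath}
We claim that
\begin{equation}
\sum_n\big(\Phi(z_n)-\Phi^*+K(g_n-q)\big)\ge0.\label{cycle}
\end{equation}
If all $g_n\ge j$, the sum of $F$ is at least $\sum_n\sum_{i<j}(a^i+M_i(z_n))$. The sum of $T_r-rq$ over the words $z_n$ is $r\sum_n(g_n-q)$, so \eqref{plane} gives \eqref{cycle}.

Otherwise choose $n$ such that $z_n$ is lexicographically largest. Its gap sequence $\xi=(g_n,g_{n-1},\ldots)=(g_nu)^\infty$ is then the smallest among its shifts, and $g_n<j$. Delete $g_n$ from the cycle. By Lemma \ref{key}, this removes a nonnegative term from \eqref{cycle}, which settles the case $N=1$. If $N>1$, the gap sequence of any other past changes from $v\xi$ to $vu^\infty$, for a suffix $v$ of $u$. Since $u\xi\ge\xi$, we have $u^k\xi\ge\xi$ for all $k$, and so $u^\infty\ge\xi$. Thus no remaining past increases, and neither does its value of $\Phi$. Induction on $N$ proves \eqref{cycle}.

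Dividing \eqref{cycle} by the period, we get $EF\ge(\Phi^*+qK)\rho'-K$ for every periodic environment of frequency $\rho'>0$. This also holds for the zero word. By the cycle decomposition of Section \ref{basic} it holds for every environment, and for $\rho'=1/q$ it is \eqref{goal}.
\end{proof}

\subsection{Proof of Lemma \ref{key}}\label{short}
Since $1\le g<j<q$, we have $q\ge3$. Call $i<j$ \textit{active} if $R_i\ge1$, and let $\beta(p)=\max_{k>p}b_k$. For active $i$ we have $b_{k_i}\le\beta(i+q)$.

\paragraph{Bounds on the slopes} If $R_i=1$, then $f_i(i+q)=b_{k_i}+a^{i+q}$, while $f_i(i+q+1)$ is at least $b_{k_i}$ and at least $\beta(i+q+1)+a^{i+q+1}$. Hence
\begin{equation}
K_i\le a^{i+q}=\theta_i,\qquad K_i\le(1-a)a^{i+q}+\beta(i+q)-\beta(i+q+1).\label{s1}
\end{equation}
If $R_i=R\ge2$, then $K_i/a^{i+q}\le(1-a)\sum_{r<R}ra^{(r-1)q}+Ra^{(R-1)q}$. This bound decreases with $R$, because $(R+1)a^q\le Ra$. Hence
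\begin{equation}
K_i\le(1-a+2a^q)a^{i+q},\qquad\theta_i\le a^{i+q}/(1-a^q).\label{s2}
\end{equation}
Since $2a^q+a^q/(1-a^q)\le a$, in both cases
\begin{equation}
\theta_i+uK_i\le(u+1)a^{i+q},\qquad u\ge1.\label{s3}
\end{equation}

\paragraph{Bounds on the gains} Put $\gamma_i=\min\{M_i(z),0\}-\mu_i$. By \eqref{D}, it is enough to show that
\begin{equation}
\sum_{i<j}\gamma_i+D_j(z)\ge(q-g)K.\label{want}
\end{equation}
For inactive $i$ we have $K_i=0$, and $\gamma_i\ge0$ by \eqref{plane}. Since $0=F(x_j)\ge\beta(j)+a^j$ and $M_i(z)\ge\beta(i+g)+a^{i+g}$,
\begin{equation}
\gamma_i\ge\beta(p)+a^p-\mu_i\qquad\text{for all }p\ge\max\{j,i+g\}.\label{gain}
\end{equation}
If $i>j-g$ is active, take $p=i+g$. Using $2^{q-g}\ge q-g+1$ and \eqref{s3}, we get $\gamma_i\ge a^{i+g}-\theta_i\ge(q-g)K_i$. For the other indices, consider the inequalities
\begin{equation}
\gamma_i\ge\sum_{h<i}K_h+(i+q-j)K_i,\qquad0\le i\le j-g.\label{each}
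\end{equation}
Their right-hand sides add up to $(q-g)\sum_{i\le j-g}K_i$, so they imply \eqref{want}. We prove them with one exception, which is then treated separately.

Let $i_0$ be the first active index; if there is none, we are done. For $i<i_0$, \eqref{each} is trivial. For $i_0\le i\le j-g$, put $l=i-i_0$, $s=i_0+q-j\ge1$, and $\gamma_i'=\beta(j)+a^j-\mu_i$. Then $\gamma_i\ge\gamma_i'$, and $\gamma_i'$ is nondecreasing in $i$. Let $i$ be active. By \eqref{s1} and \eqref{s2},
\begin{displaymath}
\sum_{h<i}K_h\le a^{i_0+q}\Big(1-a^l+2a^q\sum_{r<l}a^r\Big)+\beta(j)-\beta(i+q),
\end{displaymath}
whereas $\gamma_i'\ge\beta(j)-\beta(i+q)+a^j-\theta_i$. With \eqref{s3} we obtain, for $u\ge1$,
\begin{equation}
\frac{\gamma_i'-\sum_{h<i}K_h-uK_i}{a^{i_0+q}}\ \ge\ a^{-s}-1-ua^l-2a^q\sum_{r<l}a^r\ \ge\
\begin{cases}2^s-1-u,&l=0,\\ 2^s-1-(u+1)2^{-l},&l\ge1.\end{cases}\label{est}
\end{equation}
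The last step uses $a\le1/2$ and $l\le q-2$. For $u=1$ the right-hand side is nonnegative. Applied to the last active index before an inactive one, this proves \eqref{each} for the inactive indices. For $u=i+q-j=l+s$, the right-hand side is nonnegative unless $s=l=1$.

It remains to consider $s=l=1$. Then $i_0=0$, $j=q-1$, and the indices 0 and 1 are active. If $R_0=1$, the term $2a^q$ in \eqref{est} is absent, and \eqref{each} follows from $a^{-1}-1-2a\ge0$. If $R_0\ge2$, we replace the cases $i=0,1$ of \eqref{each} by
\begin{equation}
\gamma_0+\gamma_1+D_j(z)\ge2K_0+2K_1,\label{pair}
\end{equation}
which is sufficient for \eqref{want}. By \eqref{gain}, $\gamma_i\ge a^{q-1}-\theta_i$ for $i=0,1$. Using \eqref{s2} for $i=0$ and \eqref{s3} for $i=1$,
\begin{displaymath}
\sum_{i=0}^1(a^{q-1}-\theta_i-2K_i)\ge a^q\Big(\frac2a-2-a-\frac1{1-a^q}-4a^q\Big).
\end{displaymath}
The expression in parentheses decreases with $a$. At $a=1/2$ it is positive for $q\ge4$, which proves \eqref{pair}, and it equals $-1/7$ for $q=3$.

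For $q=3$ we have $j=2$ and $g=1$. Let $v=\beta(3)+a^2+a^3$, so that $v\le a^3$. Then $M_0(z)\ge\beta(3)+a\ge v$ and $a^2+M_2(z)\ge v$. By \eqref{D}, $\min\{M_0(z),0\}+D_2(z)\ge\min\{v,0\}+[v]^+=v$. Thus $\gamma_0+D_2(z)\ge a^2+a^3-\theta_0$, and the extra term $a^3$ covers the deficit $a^3/7$. \rule{0.5em}{0.5em}

\section{The remaining cases}\label{other}
For $m\ge2$ and $t>0$, write $G=G_{m,t}$ and
\begin{displaymath}
\widehat G(y)=[\ell_m(y)-t+a^mG(\sigma^my)]^+ .
\end{displaymath}
The inputs $0,\ldots,0,-t$, with $m-1$ zeros, take the workload from $w$ to $[\ell_m(y)-t+a^mw]^+$. So $G$ and $\widehat G$ result from applying them once and twice to an empty system. We first show that an i.i.d.\ input can isolate these two functions.
\begin{lemma}\label{iid}
Let $Y$, $Y'$ have the same frequency, and put $\Delta=EG(Y)-EG(Y')$ and $\widehat\Delta=E\widehat G(Y)-E\widehat G(Y')$. If $\Delta>0$, or if $\Delta=0$ and $\widehat\Delta>0$, then $EW(Y)>EW(Y')$ for some i.i.d.\ input taking two values.
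\end{lemma}
\begin{proof}
Let $C=a+\cdots+a^{m-1}$. Take $X_n=L$ (an up step, $\mathsf U$) with probability $p$, and $X_n=-CL-t$ (a down step, $\mathsf D$) otherwise. We first fix a large $L\ge2/C$, and then let $p\to0$.

The workload is at most $N:=\lceil(L+1)/(1-a)\rceil\ge2$, and $N$ consecutive down steps empty the system. Let $\omega$ be the sequence of steps, in chronological order, after the last such run before time 0. The probability that $\omega$ contains more than $2m-2$ up steps is at most $(Np)^{2m-1}$. There are finitely many other values of $\omega$, and we consider only these.

Define a skeleton by $V\mapsto[aV+1]^+$ at up steps and $V\mapsto[aV-C]^+$ at down steps, starting from 0. The workload and $LV$ differ by at most $(1+t)/(1-a)$, both before and after reflection. Start the skeleton at 0 and apply $\mathsf U^k\mathsf D$. The value before reflection is negative if $k<m-1$, zero if $k=m-1$, and $a^m+\cdots+a^k$ if $k\ge m$. In the last case, further steps $\mathsf U^{k'}\mathsf D$ with $k+k'\le2m-2$ lead to
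\begin{displaymath}
a^{k'+1}\big((a^m+\cdots+a^k)-(1+\cdots+a^{m-2-k'})\big)<0,
\end{displaymath}
since the second sum has at least as many terms as the first. So the skeleton's values before reflection lie in a finite set that does not depend on $L$. They vanish only at the end of a block $\mathsf U^{m-1}\mathsf D$ started from $V=0$.

Fix $L$ so large that, for every $y$, the workload before reflection has the sign of the skeleton's value whenever the latter is nonzero. At a time when $V=0$, the workload is then 0, $G$ or $\widehat G$, according to whether zero, one or two consecutive blocks end there. After the last such time there is no reflection. Hence $W$ is an affine function of $y$ plus a positive multiple of a shift of 0, $G$ or $\widehat G$. Affine functions have the same mean under $Y$ and $Y'$.

The function $G$ appears with coefficient 1 for $\omega=\mathsf U^{m-1}\mathsf D$, and otherwise only when $\omega$ has at least $m$ up steps. The function $\widehat G$ appears only for $\omega=(\mathsf U^{m-1}\mathsf D)^2$. Therefore
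\begin{displaymath}
EW(Y)-EW(Y')=\big(p^{m-1}+O(p^m)\big)\Delta+p^{2m-2}\widehat\Delta+O(p^{2m-1}),
\end{displaymath}
which is positive for small $p$.
\end{proof}

\begin{proposition}\label{beat}
Let $a,\rho\in(0,1)$, and suppose that $a>1/2$ or that $1/\rho$ is not an integer. Then $EW(Y')<EW(Y^\rho)$ for some two-valued i.i.d.\ input and some environment $Y'$ of frequency $\rho$ that is a function of a finite irreducible Markov chain.
\end{proposition}
\begin{proof}
We apply Lemma \ref{iid} with $Y=Y^\rho$, in three cases.

\textit{Case 1: $\rho=1/q$ and $a>1/2$.} Let the gaps of $Y'$ alternate between $q-1$ and $q+1$. Take $m=q+1$ and $t=\max\{1,a+a^q\}$. In $Y^\rho$, the only value of $\ell_m$ above $t$ is $1+a^q$, with probability $1/q$. In $Y'$ it is $1+a^{q-1}$, with probability $1/(2q)$. Thus
\begin{displaymath}
2q\Delta=1+2a^q-a^{q-1}-t=\min\{a^{q-1}(2a-1),\,(1-a)(1-a^{q-1})\}>0.
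\end{displaymath}

\textit{Case 2: $1/(q+1)<\rho<1/q$ with $q\ge2$.} Take $m=q+1$ and $t=1$. On $\Sigma_q$ we have $G(y)=a^qy_0y_q$. So $\widehat G(y)\ne G(y)$ only if $y_{q+1}=y_{2q+1}=1$. In that event $y_0\cdots y_q$ is $10^q$ or $010^{q-1}$, and $\widehat G-G$ equals $a^{2q+1}$ or $[a^{2q+1}-(1-a)]^+$, respectively. By \eqref{twogap}, all environments of frequency $\rho$ on $\Sigma_q$ have the same value of $EG$, and
\begin{equation}
E\widehat G=\text{const}+\min\{a^{2q+1},1-a\}\,P(y_0=y_{q+1}=y_{2q+1}=1).\label{switch}
\end{equation}
The last probability is the rate at which a short gap is followed by a long one. It is positive for $Y^\rho$, in which both gaps recur. Let the gaps of $Y'$ form an irreducible Markov chain on $\{q,q+1\}$ with mean $1/\rho$ and sufficiently small switching probabilities. Then $\Delta=0$ and $\widehat\Delta>0$.

\textit{Case 3: $\rho>1/2$.} Take $m=\lceil1/(1-\rho)\rceil-1\ge2$ and $t=\ell_m(1^m)-a$. In $Y^\rho$, consecutive zeros are $m$ or $m+1$ apart. In $Y'$, let these distances be i.i.d.\ on $\{m,m+2\}$ with mean $1/(1-\rho)\in(m,m+1]$. In both environments an $m$-block has at most one zero, so the $m$-block laws agree and $\Delta=0$. Moreover, $\ell_m(y)-t$ is nonnegative if $y_0=1$, and equals $a-1$ if $y_0=0$. Hence
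\begin{displaymath}
\widehat G(y)=G(y)+a^mG(\sigma^my)-(1-y_0)\min\{a^mG(\sigma^my),1-a\}.
\end{displaymath}
Suppose that $y_0=0$. Then $G(\sigma^my)=0$ if the previous zero is $y_m$ or $y_{m+1}$, and $G(\sigma^my)>0$ if it is $y_{m+2}$. So $\widehat\Delta>0$.
\end{proof}

\begin{theorem}\label{thmain}
Let $a,\rho\in(0,1)$. A best environment of frequency $\rho$ exists if and only if $a\le1/2$ and $1/\rho$ is an integer. In that case it is unique, and it is the round-robin environment.
\end{theorem}
\begin{proof}
Let $Y\ne Y^\rho$ have frequency $\rho$, and let $m\ge2$ be the first length at which their block laws differ. Lemma \ref{first} gives $t\ge1$ with $EG_{m,t}(Y)>EG_{m,t}(Y^\rho)$. By Lemma \ref{iid}, $Y$ is not best. So the only candidate is $Y^\rho$, and Theorem \ref{thrr} and Proposition \ref{beat} decide when it is best.
\end{proof}

\begin{remark}\label{robust}
The inputs of Lemma \ref{iid} correspond to $A_n=CL+t$ and $B_n\in\{0,(C+1)L+t\}$. Replacing an i.i.d.\ input $X$ by $X'$ changes $EW$ by at most $E|X_0-X_0'|/(1-a)$, for any coupling. So the strict inequalities persist for Erlang interarrival times with enough phases, i.e., within the class solved in \cite[Section 2.2]{dim}.
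\end{remark}

\section{The case where the input is Markov-dependent}\label{markov}
By \eqref{switch}, an input can penalize the alternation of short and long gaps. We now show that a Markov-dependent input can favour any periodic arrangement of them.
\begin{theorem}\label{thuniv}
Let $a\in(0,1)$ and $q\ge2$, and let $Y^*$ be a periodic environment of frequency $\rho>0$ whose gaps all belong to $\{q,q+1\}$. There is an input, which is a function of a finite irreducible Markov chain, for which $Y^*$ is the unique optimal environment of frequency $\rho$.
\end{theorem}

Feed a finite sequence $\xi$ of inputs into an empty system, and let $J_\xi(Y)$ be the sum of the mean workloads after each of its steps. Let $\mathcal K$ be the convex cone generated by the functionals $J_\xi$. Every nonzero $\sum_\xi\lambda_\xi J_\xi\in\mathcal K$ is a positive multiple of $EW(\cdot)$ for an input as in the theorem. Indeed, choose $\xi$ with probability proportional to $\lambda_\xi$, follow it by one input negative enough to empty the system, repeat independently, and take the stationary version. The mean workload is then $\sum_\xi\lambda_\xi J_\xi/\sum_\xi\lambda_\xi(|\xi|+1)$.

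Let $\mathsf B(m,t)=(0,\ldots,0,-t)$ have length $m$. No reflection occurs before its last step. So at frequency $\rho$, $J_{\mathsf B(m,t)}$ equals $EG_{m,t}$ plus a constant.

Call a function $\varphi$ of finitely many letters \textit{attainable} if there is $J\in\mathcal K$ such that $J(Y)-E\varphi(Y)$ is constant over the environments of frequency $\rho$ on $\Sigma_q$. The attainable functions form a convex cone that is invariant under shifts.
\begin{lemma}\label{attain}
Every function of finitely many letters is attainable.
\end{lemma}
\begin{proof}
We work on $\Sigma_q$, and write $1_u$ for the indicator of a block $u$. By \eqref{twogap}, all functions of $q+1$ consecutive letters are attainable. Suppose that this holds for $n\ge q+1$ consecutive letters, and call a sum of shifts of such functions \textit{short}. We must show that $\pm1_{iwj}$ is attainable for $|w|=n-1$ and $i,j\in\{0,1\}$.

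This function is short unless $0w$, $1w$, $w0$ and $w1$ all occur in $\Sigma_q$. If they all occur, then $w$ begins with $0^{q-1}1$ and ends with $10^{q-1}$. Up to short functions, each $1_{iwj}$ equals $\pm1_{1w1}$, and $-1_{1w1}$ equals $1_{0w1}$, which is a shift of $1_{10w1}$. So it suffices to attain $1_u$ for $u=1w1$ and $u=10w1$.

Let $h_1,\ldots,h_k\in\{q,q+1\}$ be the gaps of $u$, from the oldest to the most recent, so that $h_1=q$. For $0\le\varepsilon<1-a$, consider the sequence of length $|u|$
\begin{displaymath}
\xi^\varepsilon=\big(\varepsilon-1,\ \mathsf B(h_1,1),\ldots,\mathsf B(h_k,1)\big),
\end{displaymath}
and let $W^\varepsilon$ be its final workload. After the first step, the workload is $\varepsilon$ if the oldest letter is 1, and 0 otherwise. Suppose that the letters agree with $u$ up to the start of the $r$th block. If the most recent letter of this block is 1, its other letters are 0, because $2q>q+1$. Then the agreement continues and the workload is multiplied by $a^{h_r}$. If that letter is 0, the block contains at most one 1, and the system is empty at its end, because $a-1+\varepsilon<0$. From then on the workload does not depend on $\varepsilon$. Therefore
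\begin{displaymath}
W^\varepsilon=W^0+\varepsilon a^{|u|-1}1_u .
\end{displaymath}

The first block has length $q$ and contains at most one 1. For $\varepsilon=0$ the system is thus empty at its end, so $W^0$ depends on at most $|u|-q-1$ consecutive letters. The workload at the start of any block depends on at most $|u|-q\le n$ consecutive letters. The workloads inside the block are affine in that workload and in the letters. Hence $J_{\xi^\varepsilon}$ is the mean of $\varepsilon a^{|u|-1}1_u+\varphi$, with $\varphi$ short. Since $-\varphi$ is attainable, so is $1_u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thuniv}]
Let $n$ exceed the period of $Y^*$, and let $\varphi$ be the indicator that $y_0\cdots y_{n-1}$ does not occur in $Y^*$. Then $E\varphi(Y)=0$ only for $Y=Y^*$. Let $J^{(q+2)}\in\mathcal K$ attain $\varphi$, and let $J^{(m)}=\sum_{t\in\mathcal T_m}J_{\mathsf B(m,t)}$ for $2\le m\le q+1$. For large $n'\ge n$, all these are affine functions on the polytope of $n'$-block laws of frequency $\rho$.

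Minimize them one after the other. By Lemma \ref{first} and \eqref{twogap}, minimizing $J^{(2)},\ldots,J^{(q+1)}$ leaves exactly the environments on $\Sigma_q$. Minimizing $J^{(q+2)}$ then leaves only $Y^*$. A polytope has finitely many vertices, so for small $\delta>0$, $Y^*$ is the unique minimizer of $\sum_m\delta^mJ^{(m)}\in\mathcal K$.
\end{proof}

\section{The case of weak modulation}\label{weak}
We now fix a smooth input and let the extra work $d$ be small.
\begin{theorem}\label{thweak}
Let $a\in(0,1)$. Let the input be i.i.d.\ with a density $f>0$ such that $\log f$ is Lipschitz on $\mathbb R$, and with $Ee^{\eta X_0}<\infty$ for some $\eta>0$. There is $d_0>0$, depending only on $a$ and $f$, such that $Y^\rho$ is optimal for all $0<d\le d_0$ and all $\rho\in(0,1)$.
\end{theorem}

The assumptions hold if $A_{n+1}\sim\exp(\lambda)$ and $B_n$ is independent of it, with a phase-type density $b$. Indeed, $(\log f)'(x)=\lambda-b(x)/\int_x^\infty e^{-\lambda(s-x)}b(s)ds$ is then bounded. The restriction on $d$ cannot be dropped in general: add a small Laplace variable to the inputs of Proposition \ref{beat}, and use Remark \ref{robust}.

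Let $\Lambda$ be the Lipschitz constant of $\log f$. Then $f\le\Lambda/2$, so $f$ is also Lipschitz. Assume that $d\le1$. For $x\in[0,d]^{\mathbb Z}$ with finite support, let $W_n=W_n(x)$ solve
\begin{displaymath}
Z_n=aW_n+X_n+x_n,\qquad W_{n+1}=[Z_n]^+,
\end{displaymath}
started in the infinite past. Define the total cost $\mathcal C(x)=\sum_nE(W_n(x)-W_n(0))\le\sum_ix_i/(1-a)$. Then
\begin{displaymath}
\partial_i\,\mathcal C=\sum_{n\ge i}a^{n-i}P(Z_i>0,\ldots,Z_n>0).
\end{displaymath}
Let $k>i$. On the event $\{Z_i>0,\ldots,Z_n>0\}$, each $Z_m$ with $k\le m\le n$ is affine in $x_k$, with slope $a^{m-k}$. Differentiation in $x_k$ gives one boundary term for each such $m$, and so
\begin{equation}
H_{i,k}:=\partial_k\partial_i\,\mathcal C=\sum_{m\ge k}a^{2m-i-k}u_{i,m},\qquad
u_{i,m}:=\psi_m\,E\big(f(-aW_m-x_m)1_{\{Z_i>0,\ldots,Z_{m-1}>0\}}\big),\label{hess}
\end{equation}
where $\psi_m=\sum_{n\ge m}a^{n-m}P(Z_{m+1}>0,\ldots,Z_n>0\,|\,W_{m+1}=0)\in[1,1/(1-a)]$. The $u_{i,m}$ are positive, continuous in $x$, and uniformly bounded. In particular, $0\le H_{i,k}\le\text{const}\cdot a^{k-i}$.

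\begin{lemma}\label{twist}
If $d$ is small enough, then for all $x$ and all $i<k$,
\begin{equation}
H_{i,k}-H_{i-1,k}-H_{i,k+1}+H_{i-1,k+1}\ge0.\label{four}
\end{equation}
\end{lemma}
\begin{proof}
Fix $i$, and put $\bar u_m=u_{i,m}-au_{i-1,m}$ and $\bar\Gamma_k=\sum_{m\ge k}a^{2(m-k)}\bar u_m$. By \eqref{hess}, the left-hand side of \eqref{four} equals $a^{k-i}(\bar\Gamma_k-a\bar\Gamma_{k+1})$. We have $0\le W_n(x)-W_n(0)\le d/(1-a)$, and $f$ is bounded and Lipschitz. Hence, as $d\to0$, $\psi_m$ and $u_{m-s,m}$ converge to their values $\psi$ and $u_s$ at $x=0$. For each $s$, this convergence is uniform in $m$ and $x$.

\textit{Large $k-i$.} For $c\in[0,d]$ and $w\ge0$, let
\begin{displaymath}
Q_c\varphi(w)=\int_0^\infty f(w'-aw-c)\varphi(w')dw',\qquad \phi_c(w)=f(-aw-c),\qquad v(w)=e^{\eta w}.
\end{displaymath}
Write $Q=Q_0$ and $\phi=\phi_0$. The kernel $Q_c$ and the function $\phi_c$ are within a factor $e^{\Lambda d}$ of $Q$ and $\phi$. With $\alpha=P(X_0>0)$, we have $Q_c1\ge\alpha$ and
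\begin{displaymath}
Q_cv\le Ee^{\eta(X_0+1)}\,v^a\le\tfrac\alpha2v+C_0
\end{displaymath}
for a constant $C_0$. So for $C_1\ge2C_0/\alpha$, every map $\nu\mapsto\nu Q_c$ preserves the set $\mathcal M$ of finite nonzero measures $\nu$ with $\nu v\le C_1\,\nu1$. Now
\begin{displaymath}
\bar u_m=\psi_m\,\nu_iQ_{x_{i+1}}\cdots Q_{x_{m-1}}\phi_{x_m},\qquad
\nu_i\varphi:=E\big(\varphi(W_{i+1})1_{\{Z_i>0\}}(1-a1_{\{Z_{i-1}>0\}})\big).
\end{displaymath}
Here $\nu_i1\ge(1-a)\alpha$, and $\nu_iv\le(Ee^{\eta([X_0]^++1)})^{1/(1-a)}$ because $W_{i+1}\le\sum_{r\ge0}a^r([X_{i-r}]^++1)$. We fix $C_1$, independent of $d$ and $x$, so that $\nu_i\in\mathcal M$.

By the bound $Qv\le\text{const}\cdot v^a$ and the Arzel\`a--Ascoli theorem, $Q$ is compact for the norm $\sup|\varphi|/v$. It is the adjoint of an integral operator on $L^1(v\,dw)$ with a strictly positive kernel. Jentzsch's theorem \cite[Theorems V.5.2 and V.6.6]{schaefer} states that the spectral radius $\vartheta$ of such a compact operator is positive and is an algebraically simple eigenvalue, with strictly positive left and right eigenfunctions, and that all other eigenvalues have smaller modulus. Hence $\vartheta^{-n}Q^n\phi\to\chi$ in this norm, with $\chi$ continuous and strictly positive. Also $\vartheta\le1$, since $Q^n\phi\le\sup f$.

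Each $\nu\in\mathcal M$ has at least half of its mass in the compact set $\{v\le2C_1\}$, so $\nu\chi/\nu v$ is bounded below on $\mathcal M$. Therefore $\nu Q^{n+1}\phi/\nu Q^n\phi\to\vartheta$ uniformly on $\mathcal M$. Fix $R$ such that this ratio is at most $a^{-1/2}$ for $n=R$. If $m-i>R$, apply this to the measure obtained from $\nu_i$ after the first $m-i-1-R$ kernels. We get
\begin{displaymath}
\frac{\bar u_{m+1}}{\bar u_m}\le\frac{\psi_{m+1}}{\psi_m}\,e^{(2R+3)\Lambda d}\,a^{-1/2}\le\frac1a
\end{displaymath}
for small $d$. Thus $a\bar\Gamma_{k+1}\le\bar\Gamma_k$ whenever $k-i>R$.

\textit{Bounded $k-i$.} Let $s=k-i\le R$ and $\Gamma_s=\sum_{r\ge0}a^{2r}u_{s+r}$, so that $\Gamma_s=u_s+a^2\Gamma_{s+1}$. As $d\to0$, $\bar\Gamma_k-a\bar\Gamma_{k+1}$ converges, uniformly in $i$ and $x$, to
\begin{displaymath}
\Gamma_s-2a\Gamma_{s+1}+a^2\Gamma_{s+2}=(1-a)^2\Gamma_{s+1}+u_s-u_{s+1}.
\end{displaymath}
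This is positive, because $u_s\ge u_{s+1}$ by inclusion of the events in \eqref{hess}. There are finitely many such $s$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thweak}]
For $n\ge2$ and $y\in\{0,1\}^n$, let $J(y)=\mathcal C(dy)$, where $y$ is extended by zeros. Let $e_1,\ldots,e_n$ be the unit vectors, $e_0=e_{n+1}=0$, and $\delta_i=e_i-e_{i+1}$ for $0\le i\le n$. We check that $J$ is multimodular, i.e., that for $1\le i\le k\le n$,
\begin{equation}
J(y)+J(y+\delta_{i-1}+\delta_k)\le J(y+\delta_{i-1})+J(y+\delta_k)\label{mm}
\end{equation}
whenever all four points lie in $\{0,1\}^n$. For $i=k$ there are no such points. For $i<k$, the mixed derivative of $\mathcal C$ in the directions $\delta_{i-1}$ and $\delta_k$ is minus the left-hand side of \eqref{four}, with the terms carrying an index 0 or $n+1$ omitted. These truncated forms of \eqref{four} follow by summing it over $i\le1$, over $k\ge n$, or over both. So the mixed derivative is nonpositive on $[0,d]^n$, and integration gives \eqref{mm}.

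For $p\in[0,1]^n$, let $\tilde J(p)$ be the mean of $J$ at the vector with coordinates $\lfloor p_1+\cdots+p_i+U\rfloor-\lfloor p_1+\cdots+p_{i-1}+U\rfloor$. This is the piecewise affine extension of $J$ introduced by Hajek \cite{hajek}. The cube is a union of simplices on which $\tilde J$ is affine, and \eqref{mm} expresses convexity across their common faces. Thus $\tilde J$ is convex; see also \cite{agh}. By Jensen's inequality, for every environment $Y$ of frequency $\rho$,
\begin{displaymath}
EJ(Y_1,\ldots,Y_n)\ge\tilde J(\rho,\ldots,\rho)=EJ(Y^\rho_1,\ldots,Y^\rho_n).
\end{displaymath}
A change of $x_i$ within $[0,d]$ changes $W_{k+1}$ by at most $da^{k-i}$ for $k\ge i$. Hence $EJ(Y_1,\ldots,Y_n)=n(EW(Y)-EW_0(0))+O(1)$. Divide by $n$ and let $n\to\infty$.
\end{proof}

\section{Numerical examples}\label{num}
In both examples $d=1$, and the input is periodic with a uniformly distributed phase, independent of the environment. All values are exact.

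\paragraph{Example 1} Let $a=3/4$ and $\rho=1/2$, and let the input repeat $(0,0,-\frac{21}{16},-2)$. The last step empties the system, so $EW=\frac14(\frac{11}8+EG_{3,21/16})$. The alternating environment $0101\cdots$ gives $EG_{3,21/16}=1/8$ and $EW=96/256$. The environment $00110011\cdots$ gives $7/64$ and $EW=95/256$. So it is better to send the type 1 customers in pairs. By Theorem \ref{thrr}, no input has this effect when $a\le1/2$.

\paragraph{Example 2} Let $a=1/2$ and $\rho=2/5$, and let the input repeat $(0,0,-1,0,0,-1,-2)$. With $m=3$ and $t=1$, we have $EW=\frac17(2+\frac74EG+E\widehat G)$. Let the environment repeat $n$ gaps of length 2 followed by $n$ gaps of length 3. As in Case 2 of Proposition \ref{beat}, $EG=\frac1{20}$ and $E\widehat G=\frac1{20}+\frac1{160n}$. Thus
\begin{displaymath}
EW=\frac{342+1/n}{1120}.
\end{displaymath}
The regular environment, $n=1$, is the worst member of this family.

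\section{Concluding remarks and suggestions for future research}\label{con}
For two customer types that differ by a fixed amount of work, we have determined all pairs $(a,\rho)\in(0,1)^2$ for which one environment is optimal for every i.i.d.\ input. Outside this set the optimum depends on the input. It is the regular environment under the smoothness and smallness assumptions of Theorem \ref{thweak}, and it can be any periodic word of $\Sigma_q$, $q\ge2$, when the input is Markov-dependent.

Several questions remain. We do not know whether Theorem \ref{thuniv} holds with i.i.d.\ inputs, or whether it has a converse for $a\le1/2$: is there always an optimal environment with gaps $\lfloor1/\rho\rfloor$ and $\lceil1/\rho\rceil$ only? Our proof of Theorem \ref{thweak} gives no explicit $d_0$, and it leaves open whether any restriction on $d$ is needed when $A_n$ and $B_n$ are exponential. Finally, in the examples of \cite{dim} the environment changes the rates of both the service and the interarrival times. That form of modulation is not covered here.

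\end{document}
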